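\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\Var}{Var}

\title{Solving diagonally dominant piecewise linear systems\\ to high accuracy in almost linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
{\em
Consider the absolute value equation
$$z-S|z|=\hat c,$$
where $S$ is a real $n\times n$ matrix with at most $m\ge n$ nonzero entries and $|S|$ has spectral radius below one. Let $\nu\ge2$ be a known bound on the sum of the entries of $(I-|S|)^{-1}$. If $\|S\|_\infty<1$, this sum is at most $n/(1-\|S\|_\infty)$.

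For every fixed $\eta>0$ we give a deterministic algorithm that finds $z$ up to an error $\eps\|\hat c\|_\infty$ with $O(m^{1+\eta}\log^3(\nu/\eps))$ arithmetic operations. Nothing is assumed about symmetry, signs or the sparsity pattern of $S$. If the nonzero entries of $z$ exceed this error in modulus, all signs are identified and a single linear solve yields the exact solution. The same operations count holds for linear complementarity problems with the matrix $I-S$, which include optimal stopping for arbitrary transient or discounted Markov chains.
}

\medskip
\noindent\textbf{Keywords} Absolute value equation; Linear complementarity problem; $H$-matrix; Directed Laplacian; Optimal stopping

\medskip
\noindent\textbf{MSC 2020} 65F50, \quad 65K15, \quad 68Q25, \quad 90C33

\section{Introduction and notation}

Moduli, maxima and inequalities of vectors and matrices are understood entry by entry. We write $\one$ for the vector of ones and $\rho$ for the spectral radius. For a positive vector $r$ we put $\|x\|_r=\max_i|x_i|/r_i$. A \textit{signature of} $z$ is a diagonal matrix $\Sigma$ with entries $\sigma_i=\pm1$ such that $\Sigma z=|z|$.

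Our subject is the \textit{absolute value equation} (AVE)
\begin{align}\label{AVE}
z-S|z|=\hat c .
\end{align}
It serves as a normal form for piecewise linear systems \cite{GBRS} and is equivalent to the \textit{linear complementarity problem} (LCP); see \cite{survey} for an overview. Once a signature of the solution is known, \eqref{AVE} is a linear system. This suggests the question for which $S$ the AVE is about as cheap as a linear system with the same data.

Radons \cite{Radons} gave an answer for $\|S\|_\infty\le\frac12$ and some related classes. His signed Gaussian elimination finds one sign per elimination step and has the cost of a dense factorization; see also \cite{RR}. Its pivot order is dictated by $\hat c$, so it cannot in general be chosen to preserve sparsity. Pivoting methods with a linear number of steps are known for LCPs with $Z$-matrices or diagonally dominant matrices \cite{Chandra,PC}. Chen and Xia \cite{ChenXia} recently obtained such a bound for \eqref{AVE}, with a constant that depends on $1-\|S\|_\infty$. Every step of these methods solves or updates a linear system. The fixed point iteration $z\mapsto\hat c+S|z|$ does exploit sparsity, but its iteration count grows like $1/(1-\|S\|_\infty)$.

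In the meantime the linear benchmark has moved. Diagonally dominant linear systems can be solved to high accuracy in time nearly linear in the number of nonzero entries. This was shown in \cite{ST} for symmetric matrices, in \cite{C16,C17,C18} for nonsymmetric ones, and in \cite{AJSS} for general $M$-matrices. A deterministic almost linear solver for the nonsymmetric case is given in \cite{KMP}. On the piecewise linear side, the closest earlier work is that of Chen, Peng and Wang \cite{CPW}. They solve LCPs whose matrix is a \textit{symmetric} graph Laplacian in randomized nearly linear time, by treating them as convex minimization problems. We know of no comparable result without symmetry.

We prove that every AVE with $\rho(|S|)<1$ can be solved to high accuracy with an almost linear number of operations, up to logarithmic factors in the accuracy and the condition (Theorem \ref{main}). This class contains all matrices considered in the main theorem of \cite{Radons}. We start from the following observation.

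\begin{proposition}\label{path}
Let $r>0$ satisfy $|S|r<r$. For $t\ge0$ let $z(t)$ be the solution of $z=\hat c+S\max(|z|,tr)$, so that $z(0)$ solves \eqref{AVE}. Then:
\begin{enumerate}
\item $\|z(t)-z(t')\|_r\le|t-t'|$.
\item If $\|\tilde z-z(t)\|_r\le t$ and $\Sigma$ is a signature of $\tilde z$, then $y=\max(|z(t)|,tr)$ solves the LCP
\begin{align}\label{LCP}
y=\max\big(\Sigma\hat c+\Sigma Sy,\ tr\big).
\end{align}
\end{enumerate}
\end{proposition}
\begin{proof}
The operator norm $\gamma$ of $S$ with respect to $\|\cdot\|_r$ is less than one. Hence $z(t)$ exists and is unique. The number $d=\|z(t)-z(t')\|_r$ satisfies $d\le\gamma\max(d,|t-t'|)$, which gives 1. If $\sigma_iz_i(t)<0$, then $|z_i(t)|\le|z_i(t)-\tilde z_i|\le tr_i$. Therefore $y=\max(\Sigma z(t),tr)$, which is \eqref{LCP}.
\end{proof}

So a wrong sign does no harm below the level $t$, and one LCP lowers this level by a constant factor. It remains to solve these LCPs quickly. Their matrices are diagonally dominant after scaling, but not symmetric. Our method has three components:
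\begin{itemize}
\item The matrix is replaced by a preconditioner whose graph is a small core with trees attached. The trees can be eliminated exactly, in spite of the nonlinearity.
\item The elimination accumulates kinks in the core. Before the recursive solve they are thinned out to $O(\log m)$ per variable.
\item The skew-symmetric part is a circulation, and it is rerouted through the core. To shrink the problem by a factor $k$ we need only about $k$ iterations.
\end{itemize}
The first two components follow the design of \cite{CPW}, which builds on \cite{ST} and on the $j$-trees of M\k{a}dry \cite{Madry}. We have to analyze them without an objective function. The third is the main new point. The idea of inflating the symmetric part in order to absorb errors in the skew part is taken from \cite{KMP}. What we add is that the inflation needed for the trees already pays for the rerouting, so that the two costs do not multiply.

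Costs are counted in the uniform model, as in \cite{Radons}: an arithmetic operation or a comparison of real numbers takes unit time. We make no claim about bit complexity, rounding errors or practical speed.

Section 2 introduces the underlying class of problems on graphs. Section 3 states the main theorem and reduces it to that class. Section 4 contains the algorithm, and Section 5 discusses how far the result could be improved.

\section{Eulerian Laplacians}

An \textit{Eulerian Laplacian} is a real square matrix $M$ with nonpositive off-diagonal entries and zero row and column sums. We always write $M=U+A$ with $U$ symmetric and $A$ skew-symmetric. Then $U$ is the Laplacian of a graph with edge weights $w_{ab}=-U_{ab}>0$, and we put
$$U(x)=\|x\|_U^2=x^TUx=\sum_{\text{edges }ab}w_{ab}(x_a-x_b)^2 .$$
We regard $A_{ab}$ as a flow from $a$ to $b$. It is a circulation, since $A\one=0$, and it satisfies $|A_{ab}|\le w_{ab}$. Conversely, a weighted graph together with a circulation bounded by the weights defines an Eulerian Laplacian. Loops are discarded, and parallel edges are merged by adding weights and flows. We write $U\preceq U'$ if $U(x)\le U'(x)$ for all $x$.

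If the graph is connected, we call $M$ a \textit{network}. We denote its number of vertices by $N$, disregard the trivial case $N=1$, and set $\Gamma=N+1\ge3$.

For a walk $Z=(a_0,\dots,a_l)$ let $\ell_Z(x)=\sum_i|x_{a_i}-x_{a_{i-1}}|$. If $Z$ is closed, $A_Z$ denotes the unit circulation along $Z$.

\begin{lemma}\label{area}
For closed walks $Z$ and real numbers $\alpha_Z$ put $Q(x)=\sum_Z|\alpha_Z|\,\ell_Z(x)^2$. Then
$$\Big|x^T\Big(\sum_Z\alpha_ZA_Z\Big)y\Big|\le\sqrt{Q(x)Q(y)} .$$
In particular, every network satisfies $|x^TAy|\le N\|x\|_U\|y\|_U$ and $|x^TMy|\le\Gamma\|x\|_U\|y\|_U$.
\end{lemma}
\begin{proof}
The number $x^TA_Zy$ is the sum of $x_a(y_b-y_a)-y_a(x_b-x_a)$ over the steps $ab$ of $Z$. It does not change when constants are added to $x$ or $y$. With $x_{a_0}=y_{a_0}=0$ we have $|x_a|\le\ell_Z(x)/2$ and $|y_a|\le\ell_Z(y)/2$ on $Z$. Hence $|x^TA_Zy|\le\ell_Z(x)\ell_Z(y)$, and the Cauchy--Schwarz inequality gives the first claim.

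Now decompose $A$ into simple cycles that follow the direction of the flow. The cycles through an edge $ab$ have total coefficient $|A_{ab}|\le w_{ab}$, and each has at most $N$ edges. Thus $Q\preceq NU$.
\end{proof}

A function $f(x)=\sum_af_a(x_a)$ is called \textit{admissible} if every $f_a$ is convex, is continuous and piecewise quadratic on a nonempty closed interval, and equals $+\infty$ elsewhere. The graph of the subdifferential $\partial f_a$ is then a monotone polygonal line, possibly with vertical parts. The \textit{size} of $f$ is the total number of segments and rays in these lines. They are stored in sorted order.

A \textit{network problem} $(M,f)$ consists of a network with a distinguished vertex $o$ and an admissible $f$ such that $f_o$ has the domain $\{0\}$. It asks for the point $x^*$ with
$$y^*:=-Mx^*\in\partial f(x^*).$$
Since $U$ is positive definite on $\{x_o=0\}$, this inclusion is strongly monotone and has exactly one solution \cite{Minty}. We measure the error of a point $x$ by
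\begin{align}\label{errdef}
\err(x)=\langle Mx,x-x^*\rangle+f(x)-f(x^*)=U(x-x^*)+D(x),
\end{align}
where
$$D(x)=\sum_aD_a(x),\qquad D_a(x)=f_a(x_a)-f_a(x_a^*)-y_a^*(x_a-x_a^*)\ \ge\ 0 .$$

We will use two known graph algorithms. The \textit{resistance} of an edge set $P$ is $\res(P)=\sum_{g\in P}1/w_g$. If $T$ is a spanning tree, $T[e]$ denotes the tree path between the ends of the edge $e$. The \textit{stretch} of $e$ is $\st(e)=w_e\res(T[e])$.

\begin{theorem}\label{tools}
The following can be computed deterministically.
\begin{enumerate}
\item \cite{EEST} For a connected weighted graph with $m\ge2$ edges, in time $O(m\log^2m)$: a spanning tree with $\sum_e\st(e)\le m\Lambda$, where $1\le\Lambda=O(\log^3m)$.
\item \cite{CGLNPS} For a simple unweighted graph with $m$ edges, in time $m^{1+o(1)}$: a partition of the vertices such that at most half of the edges join different parts, and every part induces a subgraph of conductance at least $\phi=m^{-o(1)}$.
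\end{enumerate}
\end{theorem}

Conductance enters only through Cheeger's inequality. If an unweighted graph has degrees $d_a$ and conductance at least $\phi$, then
\begin{align}\label{cheeger}
\frac{\phi^2}{2}\Var(x)\le\sum_{\text{edges }ab}(x_a-x_b)^2\le2\Var(x),\qquad \Var(x):=\min_{s\in\R}\sum_ad_a(x_a-s)^2 .
\end{align}

\section{Main theorem}

\begin{theorem}\label{main}
Fix $\eta\in(0,1)$. There are deterministic algorithms for the following tasks.
\begin{enumerate}
\item Given a network problem with $m$ edges and $f$ of size $p$, a point $x^0$, and a positive number $E\ge\err(x^0)$, find $x$ with $\err(x)\le E/2$ in $O(p+m^{1+\eta})$ operations.
\end{enumerate}
Now let $S$ be a real $n\times n$ matrix with at most $m\ge n$ nonzero entries and $\rho(|S|)<1$. Let numbers $\eps\in(0,\frac12]$ and $\nu\ge\max\big(2,\one^T(I-|S|)^{-1}\one\big)$ be given, and put $L=\log(\nu/\eps)$.
\begin{enumerate}\setcounter{enumi}{1}
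\item Given an admissible $f$ of size $p$, a point $x^0$, and a vector $b\in(I-S)x^0+\partial f(x^0)$, find $x$ with $\|x-x^*\|_\infty\le\eps\|b\|_\infty$ in $O(m^{1+\eta}L^3+pL)$ operations. Here $x^*$ is the unique solution of $0\in(I-S)x+\partial f(x)$.
\item Given $\hat c$, find $\tilde z$ with $\|\tilde z-z\|_\infty\le\eps\|\hat c\|_\infty$ in $O(m^{1+\eta}L^3)$ operations. Here $z$ is the unique solution of \eqref{AVE}.
\end{enumerate}
\end{theorem}

The bound in 1.\ does not depend on the weights or on the coefficients of $f$. If $\|S\|_\infty\le1-\delta$ or $\|S\|_1\le1-\delta$, one can take $\nu=2n/\delta$. Note that $\nu$ always bounds $n$ and the row and column sums of $|S|$.

The first statement is proved in Section 4. Here we deduce the other two from it.

\subsection{Proof of 2.}

\begin{lemma}\label{dominant}
Let $K$ be a square matrix with $O(m)$ nonzero entries, nonpositive off-diagonal entries, and all row and column sums at least $\lambda>0$. Let $f$ be admissible of size $p$. Then $0\in Kx+\partial f(x)$ has a unique solution $x^*$. Given $x^0$, $b\in Kx^0+\partial f(x^0)$ and an integer $j\ge1$, one finds $x$ with $\|x-x^*\|_2\le2^{-j}\|b\|_2/\lambda$ in $O(j(p+m^{1+\eta}))$ operations.
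\end{lemma}
\begin{proof}
Border $K$ by a row and a column $o$ so that all sums vanish. This gives an equivalent network problem in which every other vertex is joined to $o$ with weight at least $\lambda$. Hence $\lambda\|x-x^*\|_2^2\le\err(x)$ for all $x$. By convexity, $\err(x^0)\le\langle b,x^0-x^*\rangle$. Together these give $\err(x^0)\le\|b\|_2^2/\lambda$. Unless $b=0$, apply Theorem \ref{main}.1 a total of $2j$ times.
\end{proof}

To reach this situation we scale rows and columns by the continuation method of \cite{C16,AJSS}.

\begin{lemma}\label{scaling}
In $O(m^{1+\eta}\log^3\nu)$ operations one finds vectors $r,l$ with entries in $[\frac14,2\nu]$ such that $(I-|S|)r\ge\frac14\one$ and $(I-|S|)^Tl\ge\frac14\one$.
\end{lemma}
\begin{proof}
For $0<\alpha\le2\nu$ let $K_\alpha=(1+\alpha)I-|S|$. By the Neumann series,
$$(1+\alpha)^{-1}I\ \le\ K_\alpha^{-1}\ \le\ (I-|S|)^{-1}.$$
Call $(r,l)$ \textit{good for} $\alpha$ if all entries of $K_\alpha r$ and $K_\alpha^Tl$ lie in $[\frac12,\frac32]$. The entries of a good pair lie in $[\frac1{6\nu},\frac32\nu]$. For $\alpha=2\nu$ the pair $r=l=\one/(1+\alpha)$ is good.

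Let $(r,l)$ be good for $\alpha$. Then $\diag(l)K_\alpha\diag(r)$ and its transpose satisfy Lemma \ref{dominant} with $\lambda=1/(12\nu)$. Taking $f$ linear, we can apply $K_\alpha^{-1}$ and $K_\alpha^{-T}$ to vectors of norm $\nu^{O(1)}$, up to an error $\xi=1/(24\nu^2)$, in $O(m^{1+\eta}\log\nu)$ operations.

The vector $\bar r=K_{\alpha/2}^{-1}\one$ is the fixed point of $x\mapsto K_\alpha^{-1}(\one+\frac\alpha2x)$. For $h=(I-|S|)^{-1}\one$ we have $\one\le h\le\nu\one$, $0\le\bar r\le h$ and $K_\alpha h\ge\alpha h$. So the map contracts $\|\cdot\|_h$ by the factor $\frac12$. After $j=O(\log\nu)$ inexact steps from $0$ we have
$$\|x-\bar r\|_h\le2^{-j}+2\xi\le1/(6\nu^2).$$
As $\|K_{\alpha/2}\|_\infty\le3\nu$, this implies $\|K_{\alpha/2}x-\one\|_\infty\le\frac12$. Doing the same for the transpose yields a good pair for $\alpha/2$.

After $O(\log\nu)$ such rounds we have $\alpha\le1/(6\nu)$. Then $(I-|S|)r=K_\alpha r-\alpha r\ge\frac14\one$, hence also $r\ge\frac14\one$. The same holds for $l$.
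\end{proof}

The signs of $S$ are removed by Gremban's doubling \cite{Gremban}. Let $S^\pm=\max(\pm S,0)$ and
$$K=\begin{bmatrix}I-S^+&-S^-\\-S^-&I-S^+\end{bmatrix},\qquad \bar f(u,v)=f(u)+f(-v).$$
A point $x$ solves $0\in(I-S)x+\partial f(x)$ if and only if $\bar x=(x,-x)$ solves $0\in K\bar x+\partial\bar f(\bar x)$. Multiply the latter inclusion by $\diag(l,l)$ and substitute $\bar x=\diag(r,r)s$. The new functions $s_i\mapsto(l_i/r_i)f_i(\pm r_is_i)$ are admissible. The new matrix has nonpositive off-diagonal entries, and its row and column sums are at least $\frac1{16}$. So Lemma \ref{dominant} applies.

In particular the doubled inclusion has a unique solution. It is invariant under $(u,v)\mapsto(-v,-u)$, hence of the form $(x^*,-x^*)$. This proves existence and uniqueness of $x^*$. At the starting point $(x^0,-x^0)$ we have the residual $(b,-b)$. The scalings change norms by factors $\nu^{O(1)}$, so $j=O(L)$ suffices in Lemma \ref{dominant}. This proves 2. Once $r$ and $l$ are known, the cost is only $O((p+m^{1+\eta})L)$.

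\subsection{Proof of 3.}

We may assume $\|\hat c\|_\infty=1$. Compute $r$ and $l$ by Lemma \ref{scaling}, and use this $r$ in Proposition \ref{path}. We maintain a level $t$ and a vector $\tilde z$ with
\begin{align}\label{invariant}
\|\tilde z-z(t)\|_r\le t/2 .
\end{align}
Since $|\hat c+4Sr|\le\one+4|S|r\le4r$, we have $z(4)=\hat c+4Sr$. We start with this vector and $t=4$.

Given \eqref{invariant}, let $t'=\frac34t$ and let $\Sigma$ be a signature of $\tilde z$. By the first part of Proposition \ref{path}, $\|\tilde z-z(t')\|_r\le t'$. By the second part, $z(t')=\hat c+Sy$, where $y$ solves \eqref{LCP} at the level $t'$. That LCP is the inclusion
$$0\in(I-\Sigma S)y+\partial f(y),\qquad f_i(s)=-\sigma_i\hat c_is\quad\text{on }[t'r_i,\infty).$$
As $|\Sigma S|=|S|$, statement 2.\ applies with the vectors $r,l$ already computed. At the point $t'r$ we have the residual $(I-\Sigma S)t'r-\Sigma\hat c$, of norm $\nu^{O(1)}$. We compute $\tilde y$ with $\|\tilde y-y\|_r\le t'/2$. Then $\hat c+S\tilde y$ satisfies \eqref{invariant} for $t'$.

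We stop as soon as $t\le\eps/(3\nu)$. Then $\|\tilde z-z\|_r\le\frac32t$, and therefore $\|\tilde z-z\|_\infty\le\eps$. There are $O(L)$ levels, and each costs $O(m^{1+\eta}L)$ operations. This proves 3.

\subsection{Consequences}

For a direct solution, the theorem separates the search for the signs from the elimination.

\begin{corollary}\label{direct}
In the setting of Theorem \ref{main}.3, let $\Sigma$ be a signature of $\tilde z$.
\begin{enumerate}
\item If all nonzero entries of $z$ have modulus greater than $\eps\|\hat c\|_\infty$, then $z$ is the solution of the linear system $(I-S\Sigma)z=\hat c$.
\item Let the entries of $\hat c$ be independent random variables in $[-1,1]$ with densities at most $\beta$. Then the hypothesis of 1.\ holds with probability at least $1-4n\beta\eps$.
\end{enumerate}
\end{corollary}
\begin{proof}
Under the hypothesis of 1., $\Sigma$ is a signature of $z$. For 2., change $\hat c_i$ by $s\ne0$ and let $d$ be the resulting change of $z$. For $j\ne i$ we have $|d_j|\le(|S||d|)_j<r_j\|d\|_r$. Hence $|d_i|=r_i\|d\|_r$, and
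$$|s|\le|d_i|+(|S||d|)_i\le2|d_i| .$$
So, with the other entries fixed, the values of $\hat c_i$ that lead to $|z_i|\le\eps$ lie in an interval of length $4\eps$. A union bound over $i$ finishes the proof.
\end{proof}

The matrix $I-S\Sigma$ is strictly diagonally dominant after scaling, so any symmetric pivot order can be used for the remaining linear system. For instance, suppose that the graph of $S$ is planar, that $\hat c$ is random as in 2., and that $\nu$ and $\beta$ are polynomial in $n$. Then nested dissection \cite{LRT} gives the exact solution of the AVE in $O(n^{3/2})$ operations with high probability.

\begin{remark}
Let $B$ be an $H$-matrix with positive diagonal. Dividing each row by its diagonal entry brings it into the form $I-S$ with $\rho(|S|)<1$. Hence Theorem \ref{main}.2 covers LCPs with the matrix $B$, with one-sided or two-sided bounds, and the equilibrium problem $Bx+\max(0,x)=b$ discussed in \cite{Radons}.

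It also covers the optimal stopping equation $v=\max(g,b+Pv)$ and the stopping game $v=\min(h,\max(g,b+Pv))$, where $g\le h$ and $P$ is substochastic with $\rho(P)<1$. Here $f_i(s)=-b_is$ on $[g_i,\infty)$ or on $[g_i,h_i]$. For $\nu$ one can take $2n$ times the largest expected lifetime of the chain. In particular, a discount factor $\gamma$ enters the cost only through $\log\frac1{1-\gamma}$. The chain need not be reversible.
\end{remark}

\section{Multilevel elimination}

This section proves Theorem \ref{main}.1. From now on $m$ is the number of edges of the network, so that $N\le m+1$.

\subsection{Preliminaries}

We begin with the exact elimination of trees.

\begin{lemma}\label{trees}
Let the graph of a network problem of size $p$ consist of a core, which contains $o$, and of trees of depth at most $h$ hanging from core vertices. In $O(hp\log p)$ operations one obtains a network problem on the core, of size at most $p$, with the following properties. Restricting a point to the core at most doubles its error. Every point on the core can be extended, within the same operations count, so that its error at most doubles.
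\end{lemma}
\begin{proof}
Let $a$ be a leaf outside the core, joined to $b$ with weight $w$. The edge $ab$ carries no flow. Put
$$q(u,s)=f_a(u)+\tfrac w2(u-s)^2,\qquad g(s)=\min_uq(u,s),$$
and let $\pi(s)$ be the minimizer. Then $g'(s)=w(s-\pi(s))$. The graph of $g'$ is the image of the graph of $\partial f_a$ under $(u,y)\mapsto(u+y/w,y)$. Row $a$ of the inclusion says $x_a^*=\pi(x_b^*)$, and the edge contributes $g'(x_b^*)$ to row $b$. So deleting $a$ and adding $g$ to $f_b$ preserves the solution. It does not increase the size.

Consider the quantity $\frac12U(x-x^*)+D(x)$, which lies between $\frac12\err(x)$ and $\err(x)$. The edge $ab$ and the vertex $a$ contribute
$$q(x_a,x_b)-g(x_b^*)-g'(x_b^*)(x_b-x_b^*)$$
to it. The minimum over $x_a$ is attained at $\pi(x_b)$, and it equals the contribution of $g$ in the reduced problem. Hence this quantity does not increase under restriction, and it is preserved by the extension $x_a=\pi(x_b)$. The factor two is thus lost only once, however many leaves are removed.

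We remove the vertices in $h$ rounds, by decreasing depth. In each round the functions are added by sorting their breakpoints, at a cost of $O(p\log p)$.
\end{proof}

The next lemma reduces the number of kinks.

\begin{lemma}\label{thin}
Let $\err(x^0)\le E$ with $E>0$. In $O(p+N\log N)$ operations one finds an admissible $\tilde f$ of size $O(N\log N)$ such that the error $\widetilde\err$ of the problem $(M,\tilde f)$ satisfies
$$\widetilde\err(x^0)\le2\Gamma E\qquad\text{and}\qquad\widetilde\err(x)\le\frac E{16\Gamma^2}\ \Longrightarrow\ \err(x)\le\frac E2 .$$
\end{lemma}
\begin{proof}
We first construct $\tilde f$, with the same domain as $f$, such that
\begin{align}\label{sandwich}
\tilde f\ge f,\qquad\tilde f(x^0)=f(x^0),\qquad\tilde f(x^*)\le f(x^*)+E/4 .
\end{align}
Fix a vertex $a$ and declare $x_a^0$ a breakpoint of $f_a$. We describe the construction to the right of $x_a^0$; the left side is symmetric. For $y\in\partial f_a(s)$ put
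$$\psi(s,y)=f_a(x_a^0)-f_a(s)-y(x_a^0-s)\ \ge\ 0 .$$
Note that $\psi(x_a^*,y_a^*)=D_a(x^0)$. For $x_a^0\le s\le s'$ with subgradients $y\le y'$ we have
\begin{align}\label{psi}
\psi(s',y')-\psi(s,y)=\big[f_a(s)-f_a(s')-y'(s-s')\big]+(y'-y)(s-x_a^0).
\end{align}
Both terms are nonnegative, so $\psi$ is nondecreasing along the graph of $\partial f_a$. On $[s,s']$ the function $f_a$ lies above its tangent at $s'$. Hence its chord exceeds it by at most the bracket in \eqref{psi}, and thus by at most $\psi(s',y')-\psi(s,y)$.

Let $\tau_i=(9/8)^iE/(8N)$, and let $J=O(\log N)$ be the first index with $\tau_J\ge E$. Divide $[0,\infty)$ into the bands $[0,\tau_0]$, $(\tau_{i-1},\tau_i]$ for $1\le i\le J$, and $(\tau_J,\infty)$. Every bounded quadratic piece of $f_a$ has two end values of $\psi$, taken with the derivatives of that piece. For each band, the bounded pieces with both end values in the band are consecutive. On their union we replace $f_a$ by its chord. This preserves convexity. At most $J+2$ pieces are left unchanged. The construction takes a single pass through the pieces and bands.

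If $\tilde f_a(x_a^*)>f_a(x_a^*)$, then $x_a^*$ is an interior point of such a union, and $D_a(x^0)$ lies in its band. This is not the last band, as $D_a(x^0)\le E$. The width of the band is therefore at most $\tau_0+D_a(x^0)/8$, and it bounds $\tilde f_a(x_a^*)-f_a(x_a^*)$. Summation over $a$ gives \eqref{sandwich}.

Let $\tilde x$ be the solution of $(M,\tilde f)$, and put
$$\beta=\langle M\tilde x,\tilde x-x^*\rangle+\tilde f(\tilde x)-f(x^*).$$
From $\tilde f\ge f$ we get $\beta\ge\err(\tilde x)\ge U(\tilde x-x^*)$. From $-M\tilde x\in\partial\tilde f(\tilde x)$ we get $\beta\le\tilde f(x^*)-f(x^*)\le E/4$. By \eqref{errdef}, every $x$ in the domain satisfies
$$\err(x)-\widetilde\err(x)=\langle M(x-\tilde x),\tilde x-x^*\rangle+\beta+f(x)-\tilde f(x).$$
By Lemma \ref{area} the inner product has modulus at most $\frac12\Gamma\sqrt E\,\|x-\tilde x\|_U$. Since $\|x^0-\tilde x\|_U\le\frac32\sqrt E$, we obtain $\widetilde\err(x^0)\le E+\frac34\Gamma E$. If $\widetilde\err(x)\le E/(16\Gamma^2)$, then $\|x-\tilde x\|_U\le\sqrt E/(4\Gamma)$, and $\err(x)\le\frac E{16}+\frac E8+\frac E4$.
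\end{proof}

Let $M=U+A$ and $M'=U'+A'$ be Eulerian Laplacians on the same vertices. We call $M'$ a \textit{$\kappa$-preconditioner} for $M$ if
\begin{align}\label{prec}
U\preceq U'\preceq\kappa U\qquad\text{and}\qquad|x^T(A-A')y|\le\|x\|_{U'}\|y\|_{U'}\quad\text{for all }x,y .
\end{align}
By the Cauchy--Schwarz inequality, these relations are preserved under sums. If $M''$ is in turn a $\kappa'$-preconditioner for $M'$, then $2U''+A''$ is a $2\kappa\kappa'$-preconditioner for $M$.

The recursion requires an iteration count that is linear in $\kappa$. We obtain it from the forward-reflected-backward method of Malitsky and Tam \cite{MT}.

\begin{lemma}\label{iteration}
Let $M'$ be a $\kappa$-preconditioner for the network $M$. Put $W=8U'$ and $H=M-A'$. Let $\err(x^0)\le E$ and $\theta\in(0,1)$. Starting from $x_{-1}=x_0=x^0$, consider for $t=0,1,\dots$ the auxiliary problem
\begin{align}\label{aux}
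\big(W+A',\ \ f+\langle2Hx_t-Hx_{t-1}-Wx_t,\,\cdot\,\rangle\big).
\end{align}
Let $x_{t+1}$ be any point whose error in \eqref{aux} is at most
$$\xi^2:=\frac{\theta E}{32\Gamma(24\kappa)^2}.$$
Then the error of $x^0$ in every problem \eqref{aux} is at most $221\Gamma\kappa E$. Moreover, $\err(x_{t+1})\le\theta E$ whenever $t\ge6\kappa\ln(256\Gamma\kappa/\theta)$.
\end{lemma}
\begin{proof}
Write $\|\cdot\|$ for $\|\cdot\|_W$. By \eqref{prec},
$$|\langle Hu,v\rangle|\le\tfrac14\|u\|\|v\|\qquad\text{and}\qquad\langle Hu,u\rangle=U(u)\ge\|u\|^2/(8\kappa).$$
The quadratic form $\Phi(e,d)=\|e\|^2-2\langle Hd,e\rangle+\frac12\|d\|^2$ therefore lies between $\frac14$ and $\frac54$ times $\|e\|^2+\|d\|^2$. In particular $\sqrt\Phi$ is a seminorm.

Let $\hat x$ be the exact solution of \eqref{aux}. Put $e=x_t-x^*$, $d=x_t-x_{t-1}$, $\hat e=\hat x-x^*$ and $\hat d=\hat x-x_t$. There is a subgradient $\hat y\in\partial f(\hat x)$ with
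\begin{align}\label{subgrad}
y^*-\hat y=W\hat d+A'\hat e+He+Hd .
\end{align}
Monotonicity of $\partial f$ gives $\langle y^*-\hat y,\hat e\rangle\le0$. With $\hat e=e+\hat d$ and $\langle A'\hat e,\hat e\rangle=0$, this becomes
$$\|\hat e\|^2+\|\hat d\|^2-\|e\|^2+2U(\hat e)-2\langle H\hat d,\hat e\rangle+2\langle Hd,e\rangle+2\langle Hd,\hat d\rangle\le0 .$$
The last term is at least $-\frac14(\|d\|^2+\|\hat d\|^2)$. Hence
$$\Phi(e,d)\ \ge\ \Phi(\hat e,\hat d)+2U(\hat e)+\tfrac14\|\hat d\|^2\ \ge\ \Big(1+\frac1{5\kappa}\Big)\Phi(\hat e,\hat d).$$
So an exact step multiplies $\sqrt\Phi$ by at most $1-\frac1{12\kappa}$. Replacing $\hat x$ by $x_{t+1}$ adds at most $2\xi$, because $\|x_{t+1}-\hat x\|\le\xi$. By induction,
$$\sqrt{\Phi(x_t-x^*,x_t-x_{t-1})}\ \le\ R_t:=\exp\Big(-\frac t{12\kappa}\Big)\sqrt{8\kappa E}+24\kappa\xi .$$
Thus $e,d,\hat e,\hat d$ and $x_{t+1}-x^*$ all have seminorm at most $2R_t$. Now \eqref{subgrad} and Lemma \ref{area}, applied to the network $W+A'$, give
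$$|\langle y^*-\hat y,v\rangle|\le3\Gamma R_t\|v\|\quad\text{for all }v.$$

The error of $x$ in \eqref{aux} is $\|x-\hat x\|^2+\hat D(x)$, where $\hat D(x)=f(x)-f(\hat x)-\langle\hat y,x-\hat x\rangle$. From $D(\hat x)\ge0$ and $\hat D(x^*)\ge0$ we get
$$\hat D(x)\le D(x)+\langle y^*-\hat y,x-\hat x\rangle,\qquad D(x)\le\hat D(x)+\langle\hat y-y^*,x-x^*\rangle .$$
We have $\|x^0-\hat x\|\le3R_0$ and $E\le R_0^2\le17\kappa E$. So the error of $x^0$ in \eqref{aux} is at most
$$9R_0^2+E+9\Gamma R_0^2\le13\Gamma R_0^2\le221\Gamma\kappa E .$$
Likewise $\err(x_{t+1})\le4R_t^2+\xi^2+6\Gamma R_t^2\le8\Gamma R_t^2$. For the stated values of $t$, both summands of $R_t$ have square at most $\theta E/(32\Gamma)$. Hence $8\Gamma R_t^2\le\theta E$.
\end{proof}

\subsection{The preconditioner}

Our basic operation slides the ends of the edges along a forest, and the flow moves with them. A single estimate controls the change of both $U$ and $A$.

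\begin{lemma}\label{move}
Let $M$ be a network and $F$ a forest on its vertices. For every edge $e=ab$ of $M$ choose paths in $F$ from $a$ to a vertex $a'$ and from $b$ to a vertex $b'$. Let $\ell_e(x)$ be the sum of $\ell_Z(x)$ over these two paths $Z$. Suppose that some Laplacian $U_F$, supported on the edges of $F$, satisfies
\begin{align}\label{slide}
\sum_ew_e\,\ell_e(x)^2\ \le\ U_F(x)\ \le\ \lambda\,U(x)\quad\text{for all }x.
\end{align}
Put $U_1(x)=\sum_ew_e(x_{a'}-x_{b'})^2$ and $U'=8(U_1+U_F)$. Define $A'$ by sending the flow of each edge $ab$ from $a$ through $F$ to $a'$, directly to $b'$, and through $F$ to $b$. Then $U'+A'$ is a $(16+24\lambda)$-preconditioner for $M$.
\end{lemma}
\begin{proof}
Clearly $A'$ is a circulation. The moved copy of $e$ carries at most $w_e$. For $g\in F$ let $x$ be the indicator vector of one of the two trees into which $g$ splits its component. The flow sent through $g$ is at most $\sum_ew_e\ell_e(x)$. As $\ell_e(x)$ is an integer, this is at most $U_F(x)$, which is the weight of $g$ in $U_F$. So $U'+A'$ is an Eulerian Laplacian.

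The numbers $|x_a-x_b|$ and $|x_{a'}-x_{b'}|$ differ by at most $\ell_e(x)$. Hence $U\preceq2U_1+2U_F$ and $U_1\preceq2U+2U_F$. This gives $U\preceq U'\preceq(16+24\lambda)U$.

Finally, $A-A'=\sum_{e=ab}A_{ab}A_{Z_e}$, where the closed walk $Z_e$ goes from $a$ to $b$ and returns along the new route. We have $\ell_{Z_e}(x)\le2|x_{a'}-x_{b'}|+2\ell_e(x)$. Therefore $\sum_ew_e\ell_{Z_e}(x)^2\le U'(x)$, and Lemma \ref{area} applies.
\end{proof}

The flow on $F$ is determined by conservation. It can thus be computed in linear time, without traversing the paths.

The first application makes the set of core vertices small.

\begin{lemma}\label{core}
Let $m\ge2$ and $1\le k\le m$. In $km^{1+o(1)}$ operations one finds an $O(k\Lambda)$-preconditioner for the network $M$ whose graph is a core with trees of depth at most $k\Lambda$ attached. The core contains $o$, and it has $O(m/k)$ vertices and at most $m$ edges.
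\end{lemma}
\begin{proof}
Take the tree $T$ of Theorem \ref{tools}.1 and root it at $o$. Give each vertex $a$ the mass $\sum_{e\ni a}\st(e)$. Every mass is at least one, since tree edges have stretch one. The total mass is at most $2m\Lambda$.

Working upwards from the leaves, mark a vertex and discard its remaining subtree whenever the mass of that subtree exceeds $k\Lambda$. Let $C$ consist of $o$, the marked vertices and their lowest common ancestors. Then $|C|\le4m/k+2$. Every component $X$ of $T-C$ has mass at most $k\Lambda$, hence at most $k\Lambda$ vertices. It has one or two neighbors in $C$. Let $T_X$ be the set of tree edges with an end in $X$, and let $E_X$ be the set of all edges with an end in $X$.

Suppose that $X$ has two neighbors in $C$, and let $P_X$ be the tree path between them. Choose the edge $g_X\in P_X$ that minimizes the load
$$\mu_X(g)=\sum_{e\in E_X:\ g\in T[e]}w_e .$$
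Then
\begin{align}\label{load}
\mu_X(g_X)\res(P_X)\ \le\ \sum_{g\in P_X}\frac{\mu_X(g)}{w_g}\ \le\ \sum_{e\in E_X}\st(e)\ \le\ k\Lambda .
\end{align}
Let $F$ be the union of the sets $T_X$ with the edges $g_X$ removed. Every vertex $a$ is joined in $F$ to exactly one vertex $c(a)\in C$. For an edge $e=ab$ with $c(a)\ne c(b)$ choose $a'=c(a)$ and $b'=c(b)$. Otherwise choose $a'=b'=b$, so that the chosen paths are $T[e]$ and a trivial path.

The two paths of $e$ are edge-disjoint. They lie in the at most two sets $T_X$ with $e\in E_X$. Let $P_{e,X}$ be their part in $T_X$. We claim that $P_{e,X}\subseteq T[e]$, unless $g_X$ exists and lies on $T[e]$, in which case $P_{e,X}\subseteq T[e]\cup P_X$.

This is clear if $c(a)=c(b)$. Otherwise let $a\in X$ and follow $T[e]$ from $a$. If it visits $c(a)$, it contains the chosen path of $a$. If not, it can leave the component of $a$ in $F$ only through $g_X$. It then contains the path from $a$ to $P_X$, and the rest of the way to $c(a)$ lies on $P_X$. The claim follows.

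Together with \eqref{load} the claim gives $\sum_{e\in E_X}w_e\res(P_{e,X})\le2k\Lambda$. Let $U_X$ be the part of $U$ that belongs to the edges of $T_X\cap F$. By the Cauchy--Schwarz inequality,
$$\sum_ew_e\ell_e(x)^2\ \le\ 2\sum_X\sum_{e\in E_X}w_e\res(P_{e,X})\,U_X(x)\ \le\ 4k\Lambda\sum_XU_X(x).$$
So \eqref{slide} holds with $U_F=4k\Lambda\sum_XU_X$ and $\lambda=4k\Lambda$. All moved edges other than loops have both ends in $C$, and they form the core.

The stretches are obtained from the resistances to the root by lowest common ancestor queries. The loads are obtained by testing each $e\in E_X$ against the $O(k\Lambda)$ edges of $P_X$.
\end{proof}

The core may still have too many edges. We treat it by an expander decomposition, in the spirit of \cite{CGLNPS,KMP}. A second application of Lemma \ref{move} makes the result independent of the range of the weights.

\begin{lemma}\label{sparse}
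For a network with $N$ vertices and at most $m\ge2$ edges, one finds an $m^{o(1)}$-preconditioner with $O(N\log^3m)$ edges in $m^{1+o(1)}$ operations.
\end{lemma}
\begin{proof}
\textit{Step 1: separating the scales.} Divide the edges into classes $1,2,\dots$ as follows. Each class consists of all remaining edges whose weight is at most $m^2$ times the least remaining weight. An edge of class $i+2$ or higher is then more than $m^2$ times as heavy as any edge of class $i$.

Let $T$ be a spanning tree of maximum weight, let $U_T$ be its Laplacian, and let $T_i$ be the forest of its edges of class at least $i$. Move the ends of every edge $e$ of class $i$ along $T_{i+2}$ to fixed representatives of their components in $T_{i+2}$. The representatives are maintained by a union-find structure. Each of the two paths has at most $m$ edges, so $w_e\ell_e(x)^2\le4U_T(x)/m$. Hence Lemma \ref{move} applies with $U_F=4U_T$ and $\lambda=4$. It yields an $O(1)$-preconditioner that consists of a tree part, which we keep, and the moved edges.

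By maximality of $T$, the ends of an edge of class $i$ are connected in $T_i$. So the moved edges of class $i$, apart from loops, touch at most $2|T_i\setminus T_{i+2}|$ vertices. These numbers add up to at most $4N$.

\textit{Step 2: decomposition.} Merge parallel moved edges within each class. The weights in a class now differ by a factor of at most $m^3$. Split the class into $O(\log m)$ simple graphs, each with weights in some interval $[w,2w]$. Apply Theorem \ref{tools}.2 to each of them, then to the edges between the parts, and so on. This ends after $O(\log m)$ rounds. We obtain a partition of the moved edges into graphs $X$ of unweighted conductance at least $\phi=m^{-o(1)}$. Their vertex numbers $|X|$ add up to $O(N\log^2m)$.

\textit{Step 3: replacing an expander.} Fix such a graph $X$, with weights in $[w,2w]$ and unweighted degrees $d_a$. Let $U_X$ be its Laplacian and $A_X$ the flow on it. By \eqref{cheeger},
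$$\tfrac12w\phi^2\Var\ \preceq\ U_X\ \preceq\ 4w\Var .$$
Put $v=\sum_ad_a$ and $q=\lceil\log_2v\rceil$. Divide the cyclic group $\mathbb Z_v$ into intervals of the lengths $d_a$, and let $[s]$ be the vertex whose interval contains $s$. The Laplacian
$$Y(x)=\sum_{i=0}^{q-1}\ \sum_{s\in\mathbb Z_v}\big(x_{[s]}-x_{[s+2^i]}\big)^2$$
has at most $2q|X|$ distinct edges, and $Y\preceq4q\Var$. Writing a shift $t$ in binary shows $\sum_s(x_{[s]}-x_{[s+t]})^2\le qY(x)$. The average of the left side over $t\in\mathbb Z_v$ is $2\Var(x)$. Hence $2\Var\preceq qY$.

The net outflows $b=A_X\one$ have sum zero and satisfy $|b_a|\le2wd_a$. Match the positive against the negative ones greedily. This gives a flow $A_X'$ on at most $|X|$ new edges, with $A_X'\one=b$ and absolute row sums $|b_a|$. Let $G$ be the Laplacian whose weights are the moduli of this flow. Then $G\preceq4w\Var$. Put $U_X'=2qwY+G$. We obtain
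$$U_X\ \preceq\ 4w\Var\ \preceq\ U_X'\ \preceq\ 12q^2w\Var\ \preceq\ 24q^2\phi^{-2}U_X .$$
The skew-symmetric matrix $A_X-A_X'$ annihilates constants, and its absolute row sums are at most $4wd_a$. Subtracting the minimizing constants from $x$ and $y$ and using the Cauchy--Schwarz inequality, we find
$$|x^T(A_X-A_X')y|\le4w\sqrt{\Var(x)\Var(y)}\le\|x\|_{U_X'}\|y\|_{U_X'} .$$

Replace every pair $(U_X,A_X)$ by $(U_X',A_X')$. The net outflows are unchanged and the new flows are bounded by the new weights, so the result is a network. It has $O(N\log^3m)$ edges. Summing the inequalities above and composing with Step 1 gives an $O(\phi^{-2}\log^2m)$-preconditioner.
\end{proof}

\begin{proposition}\label{preconditioner}
Let $m\ge2$ and $1\le k\le m$. In $km^{1+o(1)}$ operations one finds a $km^{o(1)}$-preconditioner for the network $M$ whose graph is a core with trees of depth at most $k\Lambda$ attached. The core contains $o$ and has $O((m/k)\log^3m)$ edges.
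\end{proposition}
\begin{proof}
Apply Lemma \ref{core}. The edges of the attached trees are bridges, so they carry no flow. Hence the core is a network in its own right. Replace it according to Lemma \ref{sparse}, keep the trees, and compose the two preconditioners.
\end{proof}

\subsection{The algorithm}

In the following procedure, $m_0\ge2$ is a constant that depends only on $\eta$. Lemma \ref{iteration} is used for the problem $(M,\tilde f)$, with the error bound $2\Gamma E$ in place of $E$ and with $\theta=1/(32\Gamma^3)$.

\begin{algorithm}
\caption{$\mathrm{Halve}(M,f,x^0,E)$}
\begin{algorithmic}[1]
\STATE compute $\tilde f$ by Lemma \ref{thin}
\IF{$m\le m_0$}
\RETURN the exact solution of $(M,\tilde f)$
\ENDIF
\STATE compute a $\kappa$-preconditioner by Proposition \ref{preconditioner} with $k=\lceil m^{\eta/3}\rceil$
\STATE $x_{-1}=x_0=x^0$
\FOR{$t=0,\dots,\lceil6\kappa\ln(256\Gamma\kappa/\theta)\rceil$}
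\STATE form the problem \eqref{aux} and eliminate its trees by Lemma \ref{trees}
\STATE starting from the restriction of $x^0$, call Halve on the core $O(\log m)$ times
\STATE extend the result to the trees to obtain $x_{t+1}$
\ENDFOR
\RETURN the last iterate
\end{algorithmic}
\end{algorithm}

\subsection{Correctness}

We use induction on $m$. For $m\le m_0$ the function $\tilde f$ has bounded size. We try all choices of one segment or ray from the graph of each $\partial\tilde f_a$. Extending the chosen parts to lines gives a network problem that is a linear system, hence uniquely solvable. We accept its solution if it lies on the chosen parts. One choice succeeds, so this case takes constant time after the first line.

Let $m>m_0$. If $m_0$ is large enough, the core has fewer than $m$ edges and $\kappa\le m$. Lemma \ref{iteration} provides an explicit bound for the error of $x^0$ in \eqref{aux}. It exceeds the required error $\xi^2$ by a factor $m^{O(1)}$. Restriction and extension lose a further factor four, by Lemma \ref{trees}. So $O(\log m)$ recursive calls, each with half the error bound of the previous one, produce a valid $x_{t+1}$.

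By Lemma \ref{iteration} the last iterate $x$ satisfies $\widetilde\err(x)\le2\Gamma E\theta=E/(16\Gamma^2)$. Lemma \ref{thin} then gives $\err(x)\le E/2$.

\subsection{Runtime}

The size $p$ enters only in the first line, with a cost $O(p)$ whose constant is absolute. Let $\tau(m)$ be the largest remaining cost on networks with at most $m$ edges.

For $m>m_0$ the loop runs $km^{o(1)}$ times. Every auxiliary problem has size $O(m\log m)$, and so has its core problem. One pass through the loop therefore costs $km^{1+o(1)}$ operations, including the first line of each recursive call, plus $O(\log m)$ times $\tau(m')$. Here $m'=O((m/k)\log^3m)$. The remaining cost on a network with $m$ edges is thus at most
$$k^2m^{1+o(1)}+km^{o(1)}\tau(m').$$
Suppose that $\tau(m')\le C(m')^{1+\eta}$ with $C\ge1$. With $k=\lceil m^{\eta/3}\rceil$ the last expression is at most
$$m^{1+2\eta/3+o(1)}+C\,m^{\eta/3+(1-\eta/3)(1+\eta)+o(1)}\ =\ m^{1+2\eta/3+o(1)}+C\,m^{1+\eta-\eta^2/3+o(1)} .$$
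The $o(1)$ terms depend neither on $C$ nor on $m_0$. Choose $m_0$ so large that this is at most $Cm^{1+\eta}$ for all $m>m_0$. Then choose $C$ to cover the case $m\le m_0$. By induction $\tau(m)\le Cm^{1+\eta}$ for all $m$. This completes the proof of Theorem \ref{main}.

\section{Sharpness of the bounds}

The exponent of $m$ cannot be lowered below one, since the input must be read. Moreover, the AVE is never easier than the linear system with the same matrix.

\begin{proposition}
Let $S$ and $\nu$ be as in Theorem \ref{main}, let $(I-S)x=b$, and put $t=\nu\|b\|_\infty$. Then $z=x+t\one$ solves \eqref{AVE} for $\hat c=b+t(I-S)\one$.
\end{proposition}
\begin{proof}
We have $|x|\le(I-|S|)^{-1}|b|\le t\one$. Hence $|z|=z$, and $z-S|z|=(I-S)z=\hat c$.
\end{proof}

Thus any faster algorithm for the task in Theorem \ref{main}.3 is also an algorithm of that speed for nonsymmetric diagonally dominant linear systems. For these, randomization replaces the factor $m^\eta$ by a power of $\log m$ \cite{C18}. We do not know whether this is possible for the AVE.

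At $\rho(|S|)=1$ unique solvability can fail, as $S=I$ shows. One may still ask whether the weighted maximum norm can be replaced by an arbitrary norm that depends only on $|z|$. A small step in this direction already leads to a well-known open problem. A discounted turn-based stochastic game with two actions per state asks for the solution of
$$v_i=\max(u_i,u_i')\ \text{ or }\ v_i=\min(u_i,u_i'),\qquad u=b+\gamma Pv,\quad u'=b'+\gamma P'v .$$
Here $P,P'$ are stochastic matrices, $b,b'\ge0$, $0\le\gamma<1$, and the choice between $\max$ and $\min$ is prescribed for each $i$.

\begin{proposition}
Every such game is equivalent to an AVE of proportional size whose matrix has operator norm at most $\gamma$ with respect to the norm $\|(s,d)\|=\max_i(|s_i|+|d_i|)$.
\end{proposition}
\begin{proof}
Let $\Sigma$ be the diagonal matrix with entry $1$ at the maximizing states and $-1$ at the others. Put $s=(u+u')/2$ and $d=(u-u')/2$. At the solution of the game we have $s\ge0$, so $v=|s|+\Sigma|d|$. Hence $z=(s,d)$ solves \eqref{AVE} with
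$$S=\frac\gamma2\begin{bmatrix}P+P'\\P-P'\end{bmatrix}\begin{bmatrix}I&\Sigma\end{bmatrix},\qquad\hat c=\frac12\begin{bmatrix}b+b'\\b-b'\end{bmatrix}.$$
For arbitrary $(s,d)$ and $x=s+\Sigma d$ we have
$$\|S(s,d)\|=\gamma\max(\|Px\|_\infty,\|P'x\|_\infty)\le\gamma\|(s,d)\| .$$
In particular the AVE has no other solution.
\end{proof}

An analogue of Theorem \ref{main}.3 for this norm would solve these games to high accuracy with a number of operations polynomial in their size and in $\log\frac1{1-\gamma}$. The best bounds known to us are quasipolynomial \cite{SF}.

\end{document}
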